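# Coarse Correlated Equilibria: Optimal Rates Beyond Optimism and Parallel Algorithms for General-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of rounds of play needed to find a coarse correlated equilibrium of a general-sum game, when each round reveals the expected utility of every action against the current mixed strategies. Optimistic online learning reaches accuracy $\tilde O(1/T)$ in $T$ rounds, which has been the best rate known for general games with many actions. We give a deterministic polynomial-time algorithm that reaches accuracy $\tilde O(nT^{-3/2})$ in every $n$-player game, with polylogarithmic dependence on the number of actions. No deterministic algorithm can improve the exponent of $T$ or the exponent of $n$ in this bound. Our lower bound for many players also shows that deterministic learning dynamics must incur individual regret $\Omega(\sqrt{n\log n})$. Finally, we consider Lipschitz nonconcave games in $\mathbb R^d$, accessed through a best response oracle with Gumbel perturbations. For any fixed number of players, we find an $\epsilon$-equilibrium in $\tilde O(d\epsilon^{-2/3})$ rounds of parallel oracle calls, without assuming that the game is smooth or zero-sum.

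## 1 Introduction

We consider the problem of finding an equilibrium of a game by playing it repeatedly. If every player runs a no-regret algorithm, the average play converges to a coarse correlated equilibrium (CCE) at rate $T^{-1/2}$. Optimistic algorithms converge faster because the utilities seen in self-play are predictable. They achieve the rate $1/T$ in zero-sum games [2, 3]. Suggala and Netrapalli [1] extended this rate to smooth nonconvex-nonconcave games, using an optimistic version of Follow the Perturbed Leader (FTPL). A long line of work has since established the same rate for finite general-sum games [4–10].

The rate $1/T$ cannot be improved if all rounds receive equal weight, since a mistake in the first round already costs $1/T$. This leaves open how many rounds are needed to *find* an equilibrium. For two-player zero-sum matrix games, Karmarkar, O'Carroll and Sidford [11] recently obtained the rate $T^{-3/2}$. General games present two further difficulties. Regrets can be negative, so a bound on their sum controls neither the individual regrets nor the movement of the strategies. Moreover, with three or more players the feedback is nonlinear, so there is no fixed matrix to learn.

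In this work, we show that $T^{-3/2}$ is the right rate for all finite games. Our results for $n$ players with $m$ actions each are as follows.

- An $\epsilon$-CCE can be found deterministically, in polynomial time, from $\tilde O((n/\epsilon)^{2/3})$ rounds of play (Theorem 4.1). To our knowledge, the best previous bound with polylogarithmic dependence on $m$ was $\tilde O(\min\{\epsilon^{-2},\sqrt n/\epsilon\})$.
- For deterministic algorithms, this bound is tight up to logarithms both when $n$ is constant and when $n\approx\epsilon^{-2}$. With still more players, nothing improves on plain multiplicative weights (Theorem 4.2).
- When the action sets are too large to enumerate, $\tilde O(n+n^{1/3}\epsilon^{-2/3})$ rounds of parallel calls to a perturbed best response oracle suffice (Theorem 5.1).

Our algorithms are centralized and give unequal weights to the rounds. The main ingredient of the first is a dual view of the problem, under which the strategies move little at every time scale. This lets us learn the changing Jacobian of the feedback while we use it.

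## 2 Preliminaries and Background Material

**General-Sum Games.** There are $n\ge2$ players with action set $[m]$, $m\ge2$, and utilities $u_i:[m]^n\to[0,1]$. For a nonnegative measure $\nu$ on pure profiles, define $u(\nu),r(\nu)\in\mathbb R^{nm}$ by
$$u_{ia}(\nu)=\int u_i(a,b_{-i})\,d\nu(b),\qquad r_{ia}(\nu)=u_{ia}(\nu)-\int u_i(b)\,d\nu(b).$$
A distribution $\mu$ is an $\epsilon$-CCE if $\max_{i,a}r_{ia}(\mu)\le\epsilon$. We identify a mixed profile $x=(x_1,\dots,x_n)$ with its product measure. In a *round of play*, the algorithm chooses $x$ and observes $u(x)$, which determines $r(x)$. This is the usual full-information feedback. With two players it amounts to one matrix-vector product for each player.

**Learning with Optimism.** Multiplicative weights finds an $\epsilon$-CCE in $O(\epsilon^{-2}\log m)$ rounds. With optimism, the individual regret in general-sum games was reduced to $T^{1/4}$ [4], then to polylogarithmic in $T$ [5–7], and recently to a constant [8, 9]. Ha [10] proves the bound $O(\sqrt n\log m\log T)$. From [6, 7] we take the idea of keeping a player stable when its regret becomes negative, through a barrier on its weight or a smaller learning rate.

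**Rates Faster than $1/T$.** The closest work is [11], which finds an $\epsilon$-Nash equilibrium of a zero-sum matrix game in $\tilde O(\epsilon^{-2/3})$ rounds. This matches a lower bound of Kornowski and Shamir [12]. We use two ideas from [11]: the locally rescaled payoff matrix has bounded Frobenius norm, and its changes can be learned on dyadic time scales. The rate $T^{-3/2}$ also appears for monotone problems with a known Jacobian [16], and online learning of curvature appears in [17]. The ellipsoid method of [14] needs a number of rounds polynomial in $m$.

**Perturbed Best Responses.** Suggala and Netrapalli [1] solve smooth nonconvex-nonconcave games in $\tilde O(d^2/\epsilon)$ rounds of parallel calls to a best response oracle with linear perturbations. Their framework also allows Gumbel perturbations, which we use. Given a player $i$, a finitely supported $\nu\ge0$ and a scale $\sigma\ge0$, the oracle returns a maximizer of $u_{ia}(\nu)+\sigma G_a$, where the $G_a$ are fresh independent Gumbel variables. For $\sigma>0$, it returns $a$ with probability proportional to $\exp(u_{ia}(\nu)/\sigma)$.

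**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm. The product $\circ$ and square roots of vectors are entrywise. For $z\in\mathbb R^{nm}$, $z_i\in\mathbb R^m$ is the block of player $i$. We set $\ell=2+\ln m$ and assume $0<\epsilon\le1/2$. The letters $c,C$ denote positive universal constants, and $\tilde O$ hides polylogarithmic factors.

## 3 Dual view of Equilibrium Computation

Let $p$ be a positive probability vector on the pairs $(i,a)$. It defines a weight and a mixed strategy for every player:
$$\lambda_i(p)=\sum_ap_{ia},\qquad x_i(p)=p_i/\lambda_i(p).$$
Then $\langle p,r(x(p))\rangle=0$. This identity underlies the existence proof of Hart and Schmeidler [13] and the algorithm of [14]. Let $\mathcal P$ be the set of probability vectors with all entries at least $\epsilon/(4nm)$. We view each $p\in\mathcal P$ as a candidate deviation that we must rule out.

**Proposition 3.1.** *Suppose that no $p\in\mathcal P$ satisfies $\langle p,r(\mu_t)\rangle\ge\epsilon/2$ for all of the distributions $\mu_0,\dots,\mu_{N-1}$. Then some mixture of them is an $\epsilon$-CCE. Its weights can be computed from the vectors $r(\mu_t)$ by linear programming.*

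We rule out candidates in the order given by a regularizer, as in totally corrective boosting [15]. Entropy alone does not control $x_i(p)$ when $\lambda_i(p)$ is small, so we add a second term. With $\alpha=1-1/\ell$, define
$$\psi(p)=n\sum_{i,a}p_{ia}\ln p_{ia}-6\ell\sum_i\ln\sum_ap_{ia}^{\alpha}.$$
Let $D(q,p)=\psi(q)-\psi(p)-\langle\nabla\psi(p),q-p\rangle$, and let
$$\Gamma=1+n\ln(nm)+6n\ell\ln(4en/\epsilon).$$

**Proposition 3.2.** *The function $\psi$ is convex and varies by at most $\Gamma-1$ on $\mathcal P$. For all $p,q\in\mathcal P$,*
$$D(q,p)\ \ge\ n\|\sqrt q-\sqrt p\|^2+\sum_i\|\sqrt{x_i(q)}-\sqrt{x_i(p)}\|^2 .$$

Both propositions are proved in Appendix A.

## 4 Equilibrium Computation from Rounds of Play

### 4.1 Upper Bound

Our algorithm keeps the set $\mathcal C_t$ of surviving candidates and takes $p_t$ to be the one that minimizes $\psi$. It then tries to rule out the entire ball
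$$B_t=\{q\in\mathcal P:D(q,p_t)\le h^2\}$$
with a single cut. To find the cut, it uses a linear model of the feedback in square-root coordinates.

Let $x^t=x(p_t)$ and $s_i=\sqrt{x^t_i}$. A *tangent vector* is $v=(v_1,\dots,v_n)$ with $v_i\perp s_i$. When all $\|v_i\|\le1$, define a mixed profile $y(v)$ by
$$y_i(v)=s_i(v)\circ s_i(v),\qquad s_i(v)=\sqrt{1-\|v_i\|^2}\,s_i+v_i .$$
We measure tangent vectors by
$$\|v\|_t^2=\sum_i(1+n\lambda_i(p_t))\|v_i\|^2,$$
and call $v$ *short* if $\|v\|_t\le3h$. A matrix $M_t$ gives the predicted utilities and regrets
$$\hat u(v)=u(x^t)+M_tv,\qquad \hat r_{ia}(v)=\hat u_{ia}(v)-\langle y_i(v),\hat u_i(v)\rangle .$$

The matrix $M_t$ is assembled from one piece per time scale. For an integer $j\ge1$, let $j^-$ be $j$ with its lowest nonzero binary digit set to zero. Let $I(t)=\{t,t^-,t^{--},\dots,0\}$.

---

**Algorithm 1: CCE from rounds of play**

**Input:** radius $h\le1/3$ and number of iterations $N=2^k$.

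Set $\mathcal C_0=\mathcal P$ and $Z_0=\dots=Z_{N-1}=0\in\mathbb R^{nm\times nm}$. For $t=0,\dots,N-1$:

1. Find $p_t\in\mathcal C_t$ with $\langle\nabla\psi(p_t),q-p_t\rangle\ge-1/N$ for all $q\in\mathcal C_t$. Play $x^t$.
2. Let $M_t=\mathrm{diag}(p_t)^{-1/2}\sum_{j\in I(t)}Z_j$, after projecting $(Z_j)_j$ onto the convex set on which every row of this matrix has norm at most $2$.
3. Using the model only, compute short vectors $v^+,v^-$ as in Lemma B.3. Play $y(v^+)$ and $y(v^-)$, and let $\mu_t$ be their equal mixture.
4. Let $E(v)=\sqrt{p_t}\circ\big(u(y(v))-\hat u(v)\big)$. Choose $v\in\{v^+,v^-\}$ with the larger $\|E(v)\|$, and put $E_t=E(v)$. For every $j\in I(t)$, add $E_tv^\top/(9h^2(k+1))$ to $Z_j$.
5. Set $\mathcal C_{t+1}=\{q\in\mathcal C_t:\langle q,r(\mu_t)\rangle\ge\epsilon/2\}$. If it is empty, return the mixture from Proposition 3.1.

---

**Theorem 4.1.** *Let $\epsilon\le n^{-1/2}$. Set $h=(c\sqrt n\,\epsilon)^{1/3}$ for a sufficiently small $c$, and let $k\ge1$ be the least integer with $2^k\ge4k^2\Gamma/h^2$. Then Algorithm 1 returns an $\epsilon$-CCE after*
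$$O\!\left(\Big(\frac n\epsilon\Big)^{2/3}\log m\,\log^3\frac{n\ell}{\epsilon}\right)$$
*rounds of play. It is deterministic. Its computation consists of $\mathrm{poly}(n,m,1/\epsilon)$ arithmetic operations and linear programs of polynomial size.*

For $\epsilon>n^{-1/2}$, multiplicative weights already satisfies this bound. So accuracy $\tilde O(nT^{-3/2})$ is attainable for all $n$ and $T$.

The proof is in Appendix B. To see where the exponent comes from, take $n$ constant and ignore logarithms. If the model error $\|E_t\|$ is $O(h^2)$, then the cut removes $B_t$ as soon as $\epsilon\gtrsim h^3$, and $\psi$ rises by $h^2$. Otherwise, the update reduces the squared distance between the model and the true Jacobians by about $h^2$. Each event can occur about $h^{-2}=\epsilon^{-2/3}$ times.

### 4.2 Lower Bounds

**Theorem 4.2.** *Let $T\ge2$ and $m=512T^4$. Consider any deterministic algorithm that plays $T$ rounds and then outputs an arbitrary distribution $\mu$.*

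*(a) For $n=2$, there is a constant-sum game on which $\max_{i,a}r_{ia}(\mu)\ge cT^{-3/2}$.*

*(b) For every $n\ge CT$, there is an $n$-player game on which $\max_{i,a}r_{ia}(\mu)\ge c\sqrt{\log T/T}$.*

Part (a) is essentially the result of [12]. We include it because it follows quickly from the tools needed for part (b); see Appendix C.

Part (a) rules out the rate $\tilde O(\mathrm{poly}(n)T^{-3/2-\delta})$ for every $\delta>0$. Part (b), with $T=\Theta(n)$, rules out $\tilde O(n^{1-\delta}T^{-3/2})$. Applying part (b) to the uniform average of the profiles played gives the following.

**Corollary 4.1.** *For every deterministic learning dynamics and every sufficiently large $n$, there is an $n$-player game with $O(n^4)$ actions in which some player has regret $\Omega(\sqrt{n\log n})$ after $\Theta(n)$ rounds.*

Thus the dependence on the number of players in [10] is optimal up to logarithms.

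## 5 Nonconcave Games

Algorithm 1 reads all $nm$ utilities, which is too costly for discretized continuous games. We now give an algorithm that finds actions only through the perturbed best response oracle. As in [1], we count rounds of parallel oracle calls. Evaluating utilities at actions already found is local computation.

Given inverse temperatures $\kappa_i\in(0,1]$, let $\mathrm{PL}(\nu)$ be the mixed profile in which player $i$ picks $a$ with probability proportional to $\exp(\kappa_iu_{ia}(\nu))$. This is the law of the perturbed leaders against the history $\nu$. We write $|\nu|$ for total mass.

The algorithm runs FTPL in self-play with tiny steps, and discounts the part of the history added in the current epoch. As long as the strategies stay close to where the epoch began, the history is predictable. All the leaders can then be obtained by rejection sampling from proposals drawn in advance. If the strategies move away, discounting forces a potential to decrease.

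The epochs resemble the implicit steps of [18]. Reusing one batch of samples over many steps is familiar from parallel optimization and boosting [19, 20].

---

**Algorithm 2: Parallel FTPL for general-sum games**

**Input:** epoch weight $\eta\ge1$ and number of steps $K$.

Set $\nu=0$ and all $\kappa_i=1$. While $|\nu|<\ell/\epsilon$, run the following epoch.

1. *(Oracle round.)* Compute each $\max_ar_{ia}(\nu)$ using $\sigma=0$. While $\kappa_i\max_ar_{ia}(\nu)<-4\ell$, halve $\kappa_i$.
2. *(Oracle round.)* Let $\hat x$ be the empirical distribution of $K$ profiles drawn from $\mathrm{PL}(\nu)$.
3. *(Oracle round.)* For each $0\le k<K$ and each player, draw $K$ proposals from $\mathrm{PL}(\nu+w_k\hat x)$, where $w_k=\eta(1-(1-1/K)^k)$.
4. Set $\omega_0=0$ and $S_0=0$. For $k=0,1,\dots$, until $k=K$ or $S_k\ge1/(4\eta^2)$:
   - For each $i$, scan the proposals for step $k$, accepting $a$ with probability $\min\{1,\exp(\kappa_i[u_{ia}(\omega_k)-w_ku_{ia}(\hat x)]-1)\}$. Let $b_i^k$ be the first accepted proposal, or any proposal if none is accepted.
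   - Set $\omega_{k+1}=(1-\frac1K)\omega_k+\frac\eta K\delta_{b^k}$ and $S_{k+1}=S_k+\frac1K\sum_i\kappa_ir_{i,b_i^k}(\omega_k)$.
5. Add the last $\omega_k$ to $\nu$.

Return $\nu/|\nu|$.

---

**Theorem 5.1.** *Let $\eta=\max\{1,(n\epsilon)^{-1/3}\}$, and let $K$ be a sufficiently large polynomial in $n,\log m,1/\epsilon$ and $\log(1/\delta)$. With probability at least $1-\delta$, Algorithm 2 returns an $\epsilon$-CCE after*
$$O\!\left((n+n^{1/3}\epsilon^{-2/3})\log m\,\log(1/\epsilon)\right)$$
*oracle rounds.*

The proof is in Appendix D.

**Corollary 5.1.** *Suppose each player has a compact action set in $\mathbb R^d$ of diameter at most $R$, and a utility in $[0,1]$ that is $G$-Lipschitz in its own action. Then an $\epsilon$-CCE can be found from $\tilde O(d(n/\epsilon)^{2/3})$ rounds of play. It can also be found with high probability in $\tilde O(d(n+n^{1/3}\epsilon^{-2/3}))$ rounds of polynomially many perturbed best responses over a net of the action sets. Here $\tilde O$ also hides logarithms of $d$ and $GR$.*

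Indeed, each action set has an $\epsilon/(2G)$-net of size at most $(1+4GR/\epsilon)^d$. An $\epsilon/2$-CCE on the nets is an $\epsilon$-CCE of the game.

In a two-player zero-sum game, the marginals of an $\epsilon$-CCE have duality gap at most $2\epsilon$. So the corollary lowers the number of oracle rounds in [1] from $\tilde O(d^2/\epsilon)$ to $\tilde O(d\epsilon^{-2/3})$ and removes smoothness. In exchange, it uses Gumbel rather than linear perturbations and makes more calls in total.

## 6 Conclusion

We showed that coarse correlated equilibria of general-sum games can be found at rate $\tilde O(nT^{-3/2})$, and that deterministic algorithms cannot improve either exponent. Our bounds match for constant $n$ and for $n\gtrsim T$; we have not proved a matching lower bound at every intermediate $n$. We also leave open lower bounds for randomized algorithms, and whether natural uncoupled dynamics can attain this rate.

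## A Dual view of Equilibrium Computation

### A.1 Proof of Proposition 3.1

By the minimax theorem, some mixture $\mu$ satisfies $\langle p,r(\mu)\rangle<\epsilon/2$ for all $p\in\mathcal P$. Finding it is a linear program. Let $p$ put mass $1-\epsilon/4$ on $(i,a)$ and spread the rest uniformly. Since the entries of $r(\mu)$ are at least $-1$, we get $(1-\epsilon/4)r_{ia}(\mu)<3\epsilon/4$. Hence $r_{ia}(\mu)\le\epsilon$. ∎

### A.2 Proof of Proposition 3.2

The function $\phi(z)=-\ln\sum_az_a^\alpha$ is the negative logarithm of a positive concave function, so it is convex. For a probability vector $x$ we have $1\le\sum_ax_a^\alpha\le m^{1-\alpha}\le e$. Hence $\sum_ap_{ia}^\alpha\in[\epsilon/(4n),e]$ on $\mathcal P$, which gives the bound on the range.

The entropy term contributes $n\,\mathrm{KL}(q\|p)\ge n\|\sqrt q-\sqrt p\|^2$ to $D(q,p)$.

For the second term, fix $i$ and write $x=x_i(p)$, $x'=x_i(q)$. Let $\mathbb E$ be expectation under the probabilities $x_a^\alpha/\sum_bx_b^\alpha$, which are at least $x_a/e$. Put $\xi_a=q_{ia}/p_{ia}$ and $\tilde\xi=\xi/\mathbb E\xi$. The Bregman divergence of $\phi$ satisfies
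$$D_\phi(q_i,p_i)=-\ln\mathbb E\xi^\alpha+\alpha(\mathbb E\xi-1)\ge-\ln\mathbb E\tilde\xi^\alpha\ge1-\mathbb E\tilde\xi^\alpha .$$
As $\alpha\ge1/2$, the weighted AM-GM inequality gives $z^\alpha\le(2\alpha-1)z+2(1-\alpha)\sqrt z$. Using $\mathbb E\tilde\xi=1$, we obtain
$$D_\phi(q_i,p_i)\ge(1-\alpha)\,\mathbb E\Big(\sqrt{\tilde\xi}-1\Big)^2\ge\frac1{e\ell}\min_{\theta\in\mathbb R}\|\theta\sqrt{x'}-\sqrt x\|^2\ge\frac{\|\sqrt{x'}-\sqrt x\|^2}{2e\ell}.$$
The last step holds for any two unit vectors with nonnegative inner product. Multiply by $6\ell$ and sum over $i$. ∎

## B Proof of Theorem 4.1

### B.1 Notation

Let $\gamma=h/\sqrt n$. All constants in this appendix are independent of the constant $c$ in the definition of $h$, as long as $h\le1/3$. When the iteration is fixed, we write $p=p_t$, $x=x^t$, $\lambda=\lambda(p)$ and $M=M_t$. The rows of $M$ belonging to player $i$ form the matrix $M_i$.

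### B.2 Intermediate Results

We first show that expected utilities are smooth in square-root coordinates, with constants independent of $n$ and $m$.

**Lemma B.1 (Smoothness).** *Let $f:[m]^n\to[0,1]$, and define $U(s)=\sum_bf(b)\prod_js_j(b_j)^2$ on the product of unit spheres. Let $\nabla U$ be its gradient along this manifold. Then*
$$\|\nabla U(s)\|\le2,\qquad\|\nabla U(s')-\nabla U(s)\|\le4\pi\|s'-s\|,$$
$$|U(s')-U(s)-\langle\nabla U(s),s'-s\rangle|\le10\|s'-s\|^2 .$$

*Proof.* Write $U=\langle S,f\circ S\rangle$, where $S=s_1\otimes\dots\otimes s_n$. Along a geodesic with velocity $v$, we have $v_j\perp s_j$ and $\ddot s_j=-\|v_j\|^2s_j$. The tensors obtained by replacing $s_j$ with $v_j$ for $j$ in a set $J$ are orthogonal for distinct sets $J$. Therefore $\|\dot S\|=\|v\|$ and
$$\|\ddot S\|^2=\|v\|^4+4\sum_{j<j'}\|v_j\|^2\|v_{j'}\|^2\le3\|v\|^4 .$$
So $|\dot U|\le2\|v\|$ and $|\ddot U|\le6\|v\|^2$. Thus the gradient has norm at most $2$, and the Riemannian Hessian has operator norm at most $6$.

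The derivative of $\nabla U$ along the geodesic has a tangential part of norm at most $6\|v\|$. Its normal part $(-\langle\nabla_jU,v_j\rangle s_j)_j$ has norm at most $2\|v\|$. Hence $\nabla U$ is $8$-Lipschitz in geodesic distance, which is at most $\frac\pi2\|s'-s\|$. Integrating along a shortest geodesic gives the last claim. ∎

Apply the lemma to $f(b)=u_i(a,b_{-i})$, and let $J_t$ be the matrix whose row $(i,a)$ is the gradient at $s=\sqrt{x^t}$. Its rows are tangent vectors, and $\|s_i(v)-s_i\|^2\le2\|v_i\|^2$. Therefore every short $v$ satisfies
$$\|u(y(v))-u(x^t)-J_tv\|_\infty\le20\|v\|^2\le Ch^2. \tag{1}$$

**Lemma B.2 (Local coordinates).** *Let $q\in B_t$ and $\lambda'=\lambda(q)$. There is a tangent vector $v(q)$ with $y(v(q))=x(q)$ and $\|v(q)\|_t\le h$. Moreover, $\|\sqrt{\lambda'}-\sqrt\lambda\|\le\gamma$, and every short $v$ satisfies*
$$\sum_i(\lambda_i+\lambda_i')\|v_i\|^2\le C\gamma^2,\qquad\sum_i|\lambda_i'-\lambda_i|\,\|v_i\|\le C\gamma^2 .$$

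*Proof.* Let $v_i(q)$ be the component of $s_i'=\sqrt{x_i(q)}$ orthogonal to $s_i$. Since $\langle s_i,s_i'\rangle\ge0$, we have $s_i(v(q))=s_i'$. Also $\|v_i(q)\|\le\|s_i'-s_i\|$. The distance from $\sqrt{p_i}$ to the line through $s_i'$ equals $\sqrt{\lambda_i}\|v_i(q)\|$, and is at most $\|\sqrt{q_i}-\sqrt{p_i}\|$. Proposition 3.2 now gives $\|v(q)\|_t\le h$.

By the reverse triangle inequality, $\|\sqrt{\lambda'}-\sqrt\lambda\|\le\|\sqrt q-\sqrt p\|\le\gamma$. A short $v$ has $\sum_i\lambda_i\|v_i\|^2\le9\gamma^2$ and $\|v_i\|\le1$. Together with $\lambda_i'\le2\lambda_i+2(\sqrt{\lambda_i'}-\sqrt{\lambda_i})^2$, this gives the first displayed bound. The second follows by factoring $\lambda_i'-\lambda_i$ and applying Cauchy–Schwarz. ∎

Next we solve the model on $B_t$. A no-regret algorithm produces a mixture of many profiles, which would be too expensive to play. We reduce it to two.

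**Lemma B.3 (Two profiles suffice).** *If the rows of $M$ have norm at most $2$, one can compute in polynomial time short vectors $v^+,v^-$ such that*
$$\tfrac12\langle q,\hat r(v^+)+\hat r(v^-)\rangle\le C\gamma h^2\qquad\text{for all }q\in B_t .$$

*Proof.* Run online gradient ascent [21] on the convex set $B_t$. When it plays $q^j$, give it the linear reward $\hat r(v^j)$, where $v^j=v(q^j)$. It earns $\langle q^j,\hat r(v^j)\rangle=0$, because $y(v^j)=x(q^j)$. The rewards have norm $O(\sqrt{nm})$, so the average regret after $L$ steps is $O(\sqrt{nm/L})$. For a polynomially large $L$, this gives
$$\frac1L\sum_j\langle q,\hat r(v^j)\rangle\le\gamma h^2\qquad\text{for all }q\in B_t. \tag{2}$$

Up to an error of $\ell_1$ norm at most $2\|v_i\|^3$,
$$y_i(v)=x_i+2s_i\circ v_i+(v_i\circ v_i-\|v_i\|^2x_i).$$
Since $\|Mv\|_\infty\le2\|v\|$, the quantity $\langle y_i(v),\hat u_i(v)\rangle$ equals an affine function of $v$, plus the quadratic form
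$$Q_i(v)=\langle v_i\circ v_i-\|v_i\|^2x_i,\ u_i(x)\rangle+2\langle s_i\circ v_i,\ M_iv\rangle,$$
plus an error $O(\|v_i\|^2\|v\|)$. Note that $|Q_i(v)|\le C\|v_i\|\|v\|$.

Multiply by $\lambda_i(q)$ and sum over $i$. For short $v$ and $q\in B_t$, Lemma B.2 bounds the total error by $C\gamma^2h\le C\gamma h^2$. It gives the same bound on the cost of replacing $\sum_i\lambda_i(q)Q_i$ by $Q=\sum_i\lambda_iQ_i$. Hence
$$\langle q,\hat r(v)\rangle=A_q(v)-Q(v)+O(\gamma h^2), \tag{3}$$
where $A_q$ is affine and the quadratic form $Q$ does not depend on $q$.

Let $\bar v$ be the mean of the $v^j$. Let $w$ maximize $Q$ among the vectors $v^j-\bar v$, and put $v^\pm=\bar v\pm w$. These vectors are short, since $\|v^j\|_t\le h$. The average of $A_q$ over $v^\pm$ equals its average over the $v^j$. The average of $Q$ over $v^\pm$ is $Q(\bar v)+Q(w)$, which is at least its average over the $v^j$. The claim follows from (2) and (3).

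Finally, it suffices to compute the projections onto $B_t$ to inverse-polynomial accuracy, with iterates in $B_t$. This takes polynomial time, since $\psi$ has polynomially bounded first and second derivatives on $\mathcal P$. ∎

**Lemma B.4 (Accurate models give deep cuts).** *For all $q\in B_t$,*
$$\langle q,r(\mu_t)\rangle\le C\gamma\,(h^2+\|E_t\|).$$

*Proof.* Fix $v\in\{v^+,v^-\}$ and let $e=u(y(v))-\hat u(v)$. By (1) and the bounds on the rows of $J_t$ and $M$, we have $\|e\|_\infty\le Ch$. Define $q_i'=\lambda_i(q)y_i(v)$. Then
$$\langle q,r(y(v))-\hat r(v)\rangle=\langle q-q',e\rangle .$$
We have $\|\sqrt q-\sqrt p\|\le\gamma$, and Lemma B.2 gives
$$\|\sqrt{q'}-\sqrt p\|\le\gamma+\Big(2\sum_i\lambda_i\|v_i\|^2\Big)^{1/2}\le6\gamma .$$
For $z\in\{q,q'\}$, write $\sqrt z=\sqrt p+\Delta$. Then
$$|\langle z-p,e\rangle|\le2\|\Delta\|\,\|\sqrt p\circ e\|+\|\Delta\|^2\|e\|_\infty\le12\gamma\|E_t\|+C\gamma^2h .$$
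Combine this with Lemma B.3. ∎

### B.3 Main Argument

Suppose the algorithm does not stop, so that $\mathcal C_N$ is nonempty. Define $p_N$ as in step 1.

**Bounding the movement.** For $j\le t$ we have $p_t\in\mathcal C_j$. Step 1 therefore gives $D(p_t,p_j)\le\psi(p_t)-\psi(p_j)+1/N$. Consequently, every increasing sequence $0\le t_0<t_1<\dots\le N$ satisfies
$$\sum_lD(p_{t_{l+1}},p_{t_l})\le\Gamma. \tag{4}$$

Let $W_t=\mathrm{diag}(p_t)^{1/2}J_t$. By Lemma B.1 and Proposition 3.2, $\|W_t\|\le2$ and
$$\|W_t-W_j\|\le2\|\sqrt{p_t}-\sqrt{p_j}\|+4\pi\|\sqrt{x^t}-\sqrt{x^j}\|\le C\sqrt{D(p_t,p_j)} .$$
Put $Z_0^*=W_0$ and $Z_j^*=W_j-W_{j^-}$ for $1\le j<N$. Then $\sum_{j\in I(t)}Z_j^*=W_t$. Among indices $j$ whose lowest nonzero digit is in the same position, the intervals $(j^-,j]$ are disjoint. Applying (4) to each of the $k$ positions gives
$$\sum_j\|Z_j^*\|^2\le Ck\Gamma. \tag{5}$$

**Bounding the model errors.** Consider the potential $V=\sum_j\|Z_j-Z_j^*\|^2$. Since the rows of $J_t$ have norm at most $2$, the tuple $Z^*$ lies in the convex set of step 2. So the projection does not increase $V$.

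In step 4, inequality (1) gives
$$E_t=\sum_{j\in I(t)}(Z_j^*-Z_j)v+\xi_t,\qquad\|\xi_t\|\le Ch^2 .$$
Let $\theta=1/(9h^2(k+1))$. As $|I(t)|\le k+1$ and $\|v\|\le3h$, the update changes $V$ by
$$-2\theta\langle E_t,E_t-\xi_t\rangle+\theta^2|I(t)|\,\|E_t\|^2\|v\|^2\ \le\ -\frac\theta2\|E_t\|^2+2\theta\|\xi_t\|^2 .$$
Sum over $t$, and use (5) and $k^2\Gamma\le Nh^2/4$:
$$\sum_{t<N}\|E_t\|^2\le Ch^2k^2\Gamma+CNh^4\le C'Nh^4. \tag{6}$$

**Bounding the number of iterations.** By (4), at most $\Gamma/h^2\le N/4$ iterations have $p_{t+1}\notin B_t$. By (6), at most $N/4$ iterations have $\|E_t\|>2\sqrt{C'}h^2$. Choose an iteration of neither kind. Since $p_{t+1}\in\mathcal C_{t+1}\cap B_t$, Lemma B.4 gives
$$\epsilon/2\le\langle p_{t+1},r(\mu_t)\rangle\le C''\gamma h^2=C''c\,\epsilon .$$
This is a contradiction when $c$ is small enough. So the algorithm stops, and its output is an $\epsilon$-CCE by Proposition 3.1.

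The number of rounds is at most $3N=O(k^2\Gamma/h^2)$. Substituting $\Gamma=O(n\log m\log(n/\epsilon))$, $h^2=\Theta(n^{1/3}\epsilon^{2/3})$ and $k=O(\log(n\ell/\epsilon))$ gives the stated bound.

For the running time, step 1 can be done with polynomially many Frank–Wolfe iterations, because $\psi$ has polynomially bounded Hessian on $\mathcal P$. Step 2 separates over rows and has a closed form. Step 3 is covered by Lemma B.3. ∎

## C Proof of Theorem 4.2

### C.1 Notation

Let $K=2^k$ be the least power of two greater than $T$. Then $4\le K\le2T$ and $m\ge32K^4$. Let $\beta=\sqrt{\ln K/K}<1$. We may assume that the algorithm plays exactly $K-1$ profiles $x^1,\dots,x^{K-1}$.

As in [12], we construct the game while the algorithm runs. The game is built from *features* in $[-1,1]^m$, numbered $1,\dots,K$. Features with index $l<K$ are chosen after seeing $x^l$ and before answering it. Those with index $K$ are chosen after seeing the output $\mu$. We check in each case that the answer to $x^t$ is unaffected by later choices. Since the algorithm is deterministic, it then behaves in the same way on the final game.

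### C.2 Intermediate Results

**Lemma C.1.** *Suppose that at each of at most $K$ steps we are given at most $K^3$ vectors in $\mathbb R^m$, chosen adaptively. At step $l$ we can choose $g_l\in[-1,1]^m$ orthogonal to them, and a number $\beta_l\in[3\beta/4,\beta]$, with the following property. Even if each $g_l$ is multiplied by an arbitrary sign immediately after it is chosen, there is at the end a distribution $x^*$ with $\langle x^*,g_l\rangle=\beta_l$ for all $l$.*

*Proof.* Let $\mathbb E$ be the uniform average over $[m]$. Define entrywise $w_0=1$ and $w_l=w_{l-1}(1+\beta g_l)$. Require $g_l$ to be orthogonal also to $w_{l-1}$, to $w_{l-1}^2$, and to $w_{l-1}g_j$ for every $j<l$. There are at most $2K^3$ constraints in total. Choose a vertex of the intersection of the cube with this subspace. At most $2K^3$ of its entries lie outside $\{-1,1\}$.

The added constraints give $\mathbb Ew_l=1$ and $\mathbb Ew_l^2\le(1+\beta^2)^l\le K$. By Cauchy–Schwarz, the distribution $w_{l-1}/m$ puts mass at most $\sqrt{2K^4/m}\le1/4$ on the exceptional entries. Hence
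$$\beta_l:=\mathbb E[w_lg_l]=\beta\,\mathbb E[w_{l-1}g_l^2]\in[3\beta/4,\beta],$$
and this value does not depend on the sign of $g_l$. The constraints at later steps give $\mathbb E[w_jg_l]=\beta_l$ for all $j\ge l$. Take $x^*$ to be the final $w/m$. ∎

### C.3 Two Players

Feature $g_l$ belongs to player 1 if $l$ is odd, and to player 2 if $l$ is even. Apply Lemma C.1 separately for each player. For $l<K$, make $g_l$ orthogonal to its owner's strategies in $x^1,\dots,x^l$. Make $g_K$ orthogonal to its owner's marginal under $\mu$. Give each feature a fresh uniform sign.

Let $f_l=g_l/\beta_l$, viewed as a function of its owner's action, and let $f_0=1$ belong to player 2. For each $l=1,\dots,K$, the owner of $f_{l-1}$ pays $f_{l-1}f_l$ to the owner of $f_l$. This is a zero-sum game.

We additionally make $g_K$ orthogonal to its owner's strategies in all the rounds. Then every $f_l$ with $l\ge t$ has mean zero under $x^t$. So payments with index greater than $t$ contribute nothing to the answer to $x^t$, as required.

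Let each player deviate from $\mu$ to its distribution $x^*$, under which each of its $f_l$ has mean one. The two gains from deviating sum to
$$\sum_{l=1}^K\big(\mathbb E_\mu f_{l-1}-\mathbb E_\mu f_l\big)=1-\mathbb E_\mu f_K=1 .$$
At each pure profile, the payments form a martingale difference sequence bounded by $2/\beta^2$. By Azuma's inequality and a union bound over the $m^2$ profiles, some choice of signs bounds all payoffs in absolute value by $C\beta^{-2}\sqrt{K\ln m}=O(K^{3/2})$. Rescaling the payoffs to $[0,1]$ proves part (a). ∎

### C.4 Many Players

Every player $j$ has its own features $g_{j,1},\dots,g_{j,K}$. The game rewards a feature that the other players have not yet adopted. It locates this feature by binary search, which keeps the number of orthogonality constraints polynomial.

**The game.** For bits $z_1,\dots,z_{K-1}$, start from the interval $(0,K)$. Repeatedly read the bit at the midpoint, moving to the upper half if it is $1$ and to the lower half otherwise. After $k$ steps the interval is $(L-1,L)$ for some $L=L(z)$.

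The indicator of $L(z)=l$ is a polynomial $\chi_l(z)$. It is a product of $k$ factors of the form $z_q$ or $1-z_q$, with $q$ ranging over a set $P_l$. It contains the factor $z_{l-1}$ if $l>1$, and the factor $1-z_l$ if $l<K$.

Given a pure profile $a$, draw independent signs $c_{j,l}$ with means $g_{j,l}(a_j)$. Also draw independent thresholds $\theta_l$, uniform on $[\beta n/8,\beta n/4]$. Define
$$z^i_l=\mathbf 1\Big[\sum_{j\ne i}c_{j,l}>\theta_l\Big].$$
Let $\rho$ be the probability that a sum of $n-1$ independent fair signs exceeds $\theta_l$. Hoeffding's inequality and $n\ge CT\ge CK/2$ give $\rho\le e^{-\beta^2n/128}\le K^{-C/256}$. The payoffs are
$$U_i(a)=\mathbb E\sum_{l=1}^K\chi_l(z^i-\rho\mathbf 1)\,c_{i,l}.$$
For large enough $C$,
$$|U_i(a)-\mathbb E\,c_{i,L(z^i)}|\le K\big((1+\rho)^k-1\big)\le\beta/64. \tag{7}$$
In particular, the utilities $u_i=(U_i+2)/4$ lie in $[0,1]$.

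**Choosing the features.** Using Lemma C.1, make $g_{j,l}$ orthogonal to $x_j^t\circ\prod_{q\in S}g_{j,q}$ for all rounds $t\le l$ and all sets $S\subseteq[l-1]$ that are contained in some $P_{l'}$. There are at most $K\cdot K\cdot2^k=K^3$ such vectors.

Let $\Sigma_l=\sum_jc_{j,l}$. If the last features $g_{j,K}$ are given independent uniform signs, then $\mathbb E\Sigma_K^2=n$ when $a\sim\mu$. Fix signs for which $\mathbb E|\Sigma_K|\le\sqrt n$.

**Consistency of the answers.** When the other players follow $x^t$, the expected payoff of action $a_i$ is
$$\sum_lg_{i,l}(a_i)\,\mathbb E\chi_l(z^i-\rho\mathbf 1).$$
Expand $\chi_l$ into monomials in the variables $z^i_q-\rho$, and consider a monomial whose largest index $q$ is at least $t$. By the orthogonality constraints, each $c_{j,q}$ is a fair sign independent of player $j$'s signs at the other indices of the monomial. The players are independent. So $z^i_q-\rho$ has mean zero and is independent of the other factors, and the monomial has mean zero.

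We may therefore set all variables with index at least $t$ to zero. This eliminates every $\chi_l$ with $l>t$, because it contains the factor with index $l-1$. Thus the answer depends only on features with index at most $t$.

**Bounding the regret.** Player $i$ does not influence $z^i$. By (7), deviating to its distribution $x^*$ therefore earns at least $3\beta/4-\beta/64$, whatever the others do.

To bound the payoffs under $\mu$, condition on all the signs $c_{j,l}$. Let $z_l=\mathbf 1[\Sigma_l>\theta_l]$ and $L=L(z)$. The search on $z$ visits $k$ indices, each with a fresh threshold. So with probability at least $1-16k/(\beta n)$, every visited index has $|\Sigma_l-\theta_l|>1$. In that case $L(z^i)=L$ for all $i$, and
$$\frac1n\sum_ic_{i,L(z^i)}=\frac{\Sigma_L}n\le\frac\beta4+\frac{|\Sigma_K|}n,$$
because $z_L=0$ unless $L=K$. Using (7), the average payoff of the players under $\mu$ is at most
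$$\frac\beta4+\frac1{\sqrt n}+\frac{16k}{\beta n}+\frac\beta{64}\le\frac{3\beta}8$$
for large enough $C$. Hence some player gains at least $\beta/4$ in $U_i$ by deviating, which is $\beta/16$ in $u_i$. This proves part (b). ∎

## D Proof of Theorem 5.1

### D.1 Notation

Let $N=\lceil C(n+n^{1/3}\epsilon^{-2/3})\,\ell\ln(1/\epsilon)\rceil$ and $\zeta=1/(100nN\eta^2)$. Take $K=\lceil C\eta^2\zeta^{-2}\ln(nmN/(\zeta\delta))\rceil$. Define $\Phi(z)=\ln\sum_ae^{z_a}$, and call $\Phi(\kappa_ir_i(\nu))$ the *potential* of player $i$.

Within an epoch, after step 1, let $x^k=\mathrm{PL}(\nu+\omega_k)$ and $g_{i,k}=\kappa_ir_i(\omega_k)$. Since $|\omega_k|=w_k\le\eta$, we have $\|g_{i,k}\|_\infty\le\eta$. The decrease in the potential after $k$ steps is
$$F_{i,k}=\Phi(\kappa_ir_i(\nu))-\Phi(\kappa_ir_i(\nu)+g_{i,k}).$$
A direct calculation gives
$$D_{i,k}:=\mathrm{KL}(x_i^k\|x_i^0)=\langle x_i^k,g_{i,k}\rangle+F_{i,k}. \tag{8}$$

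### D.2 Intermediate Results

**Lemma D.1.** *Conditioned on the past, the following holds with probability at least $1-\delta/N$. If the epoch ends at step $\tau$, then $F_{i,\tau}\ge-2\zeta$ for all $i$. If $\tau<K$, then also $\sum_iF_{i,\tau}\ge1/(8\eta^2)$.*

*Proof.* We first analyze an ideal epoch, which runs all $K$ steps and draws each $b^k$ exactly from $x^k$.

We have $g_{i,k+1}-g_{i,k}=(\eta\kappa_ir_i(\delta_{b^k})-g_{i,k})/K$. Since $\Phi$ is $1$-smooth in the supremum norm,
$$\Big|F_{i,k+1}-F_{i,k}-\frac1K\langle x_i^k,g_{i,k}\rangle+\frac{\eta\kappa_i}K\langle x_i^k,r_i(\delta_{b^k})\rangle\Big|\le\frac{2\eta^2}{K^2}.$$
The last inner product has conditional mean zero, because $x^k$ is a product distribution.

Put $G_{i,k}=\frac1K\sum_{j<k}\langle x_i^j,g_{i,j}\rangle$. By Azuma's inequality and a union bound, with probability at least $1-\delta/(2N)$, all $i$ and $k\le K$ satisfy
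$$|F_{i,k}-G_{i,k}|\le\zeta,\qquad\Big|S_k-\sum_iG_{i,k}\Big|\le n\zeta, \tag{9}$$
$$\Big\|u(\omega_k)-\frac\eta K\sum_{j<k}\Big(1-\frac1K\Big)^{k-1-j}u(x^j)\Big\|_\infty\le\zeta,\qquad\eta\|u(\hat x)-u(x^0)\|_\infty\le\zeta. \tag{10}$$

By (8) and (9), $G_{i,k+1}\ge(1-1/K)G_{i,k}+(D_{i,k}-\zeta)/K$. Unrolling this recursion and using $(1-1/K)^{K-1}\ge1/e$ gives
$$F_{i,k}\ge\frac1{eK}\sum_{j<k}D_{i,j}-2\zeta. \tag{11}$$
This proves the first claim for the ideal epoch. The second follows from (9) and the stopping rule.

It remains to show that the algorithm reproduces the ideal epoch until it stops. For $k<\tau$ we have $S_k<1/(4\eta^2)$. So (9) and (11) give
$$\frac1K\sum_{j<k}\sum_iD_{i,j}\le e\Big(\frac1{4\eta^2}+4n\zeta\Big)\le\frac1{\eta^2}.$$
Pinsker's inequality for the product measures gives $\|u(x^j)-u(x^0)\|_\infty^2\le\frac12\sum_iD_{i,j}$. By (10) and Cauchy–Schwarz,
$$\|u(\omega_k)-w_ku(\hat x)\|_\infty\le\frac\eta K\sum_{j<k}\|u(x^j)-u(x^0)\|_\infty+2\zeta\le\frac1{\sqrt2}+2\zeta\le1 .$$
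Whenever this last bound holds, the acceptance probabilities in step 4 lie in $[e^{-2},1]$ and are proportional to the ratio of $x_i^k$ to the proposal distribution. An accepted proposal then has law exactly $x_i^k$.

We can therefore couple the two processes so that, on the event (9)–(10), they agree up to step $\tau$ unless some list of proposals is exhausted. That has probability at most $nK(1-e^{-2})^K\le\delta/(2N)$. ∎

### D.3 Main Argument

With probability at least $1-\delta$, the conclusion of Lemma D.1 holds in all of the first $N$ epochs. Assume this event. Apart from changes caused by halving, the increases in each player's potential then total at most $2\zeta N\le1$.

**Bounding the regret.** Recall that $\max z\le\Phi(z)\le\max z+\ln m$. After step 1, every potential is at least $-4\ell$. If $\kappa_i$ was just halved, then $\kappa_i\max_ar_{ia}(\nu)<-2\ell$, so its potential is at most $-\ell$.

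Each potential starts at $\ln m$. Hence it is at most $\ell$ while $\kappa_i=1$, and at most $0$ afterwards. In both cases $\max_ar_{ia}(\nu)\le\ell$. Since $|\nu|\ge\ell/\epsilon$ at termination, the output is an $\epsilon$-CCE.

**Bounding the number of epochs.** An epoch with $\tau=K$ adds mass at least $\eta/2$. There are at most $2\ell/(\eta\epsilon)+1$ such epochs.

In step 1 we have $|r_{ia}(\nu)|\le|\nu|<\ell/\epsilon$, so a halving requires $\kappa_i>4\epsilon$. Each player therefore uses $O(\log(1/\epsilon))$ values of $\kappa_i$. While it uses one value, every epoch begins with its potential in $[-4\ell,\ell]$. Hence the sum of $\min\{1,\max\{F_{i,\tau},0\}\}$ over these epochs is at most $5\ell+2$.

By Lemma D.1, each epoch with $\tau<K$ contributes at least $1/(8\eta^2)$ to the total of these sums over all players. So there are $O(n\eta^2\ell\log(1/\epsilon))$ such epochs.

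For our choice of $\eta$, both $1/(\eta\epsilon)$ and $n\eta^2$ are at most $n+n^{1/3}\epsilon^{-2/3}$. If the constant in $N$ is large enough, the algorithm therefore stops within $N$ epochs. Each epoch uses three oracle rounds. ∎
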